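# A Short Convergence Proof for Safe-PG-LQR: One Argument for Discounted and Undiscounted LQR with Hard Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient over truncated Gaussian policies learns a linear quadratic regulator (LQR) without violating hard constraints. Sharma, Suttle and Sivaranjani showed that it comes within $\epsilon$ of the best cost in its class, up to a fixed bias, after $O(\epsilon^{-3}\log(1/\epsilon))$ samples. Their proof treats the discounted and undiscounted problems separately and imports a convergence theorem for a nonlinear recurrence. We give one short, self-contained proof for both problems. A single cost identity yields the exploration bias and weak gradient dominance, and a tangent-line bound makes the recurrence linear. We recover the original constants, drop one step-size condition, and remove the logarithm. We also state two conditions that the original proof uses tacitly: the iterates remain in the set on which the constants are computed, and the smoothness constant is deterministic and valid across each update. An example shows that the bound is false without the first.

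## 1 Introduction

LQR is the standard test case for the theory of policy gradient methods in continuous control. Its cost is nonconvex in the feedback gain, yet gradient descent finds the global optimum [6]. Hard constraints complicate this picture, since Gaussian exploration can produce any action. Sharma, Suttle and Sivaranjani [12] condition the Gaussian on the safe set and shift its center so that the mean action stays linear in the state. Their main result bounds the expected cost of the last iterate in the undiscounted and discounted settings [12, Theorems 3.6 and 4.5]. Its proof occupies some thirty pages and also relies on results of [6, 8, 9].

**Main Contributions.** We prove this result for all discount factors $\gamma\in(0,1]$ at once, without using any lemma of [6, 8, 9, 12].

- **One cost identity.** Applied to the truncated policy, a completed square gives the exploration bias. Applied to a second linear gain, it gives the gradient and gradient dominance. Stacked noise covariances, double series and adjoint Lyapunov equations are not needed.
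- **A linear recurrence.** The inequality $h^2-r^2\ge 2r(h-r)$ turns the descent estimate into a contraction. This replaces the imported convergence theorem.
- **Smoothness.** The convergence argument is contained in Sections 6.1 and 6.2. Section 6.3 serves only to show that the gradient exists and the constants are finite. For $\gamma=1$, [12, Lemmas 7.12 and 7.13] assert that a differentiated series is dominated, but give no dominating sequence. We supply one.

**Related Work. (i) Policy Optimization for LQR.** The cost-difference identity, and its use for gradient dominance, are due to Fazel et al. [6]. We reprove it in a form that also covers state-dependent noise. Stochastic methods for unconstrained LQR are analyzed in [8, 7]. **(ii) Weak Gradient Dominance.** Yuan et al. [14] obtain $\tilde O(\epsilon^{-3})$ sample complexity under this condition. The last-iterate bound used in [12] comes from Montenegro et al. [9], and limits the step size in terms of the initial gap. Closest to our treatment are Fatkhullin et al. [5], who linearize such recurrences at their fixed point and obtain $O(\epsilon^{-3})$ with decreasing step sizes. Our contraction has the form of Polyak's [11], and the passage to reciprocals is a textbook device [10]. **(iii) Truncated Policies.** Suttle et al. [13] use truncation for safe learning, and the policy class studied here is that of [12]. Smoothness of discounted objectives is commonly proved with likelihood ratios, as in [14]. Dong [4] bounds truncated Gaussian scores for fixed support and covariance. For $\gamma=1$ we need bounds that persist as the variance tends to zero.

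## 2 Problem Formulation

We recall the setting of [12], keeping only the assumptions we use. The index $k$ counts steps within an episode, and $t$ counts policy updates. Matrices carry the Frobenius norm, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

### 2.1 LQR under Hard Constraints

The system and its cost are

$$x_{k+1}=Ax_k+Bu_k,\qquad \mathbb E\sum_{k\ge0}\gamma^k\big(x_k^\top Qx_k+u_k^\top Ru_k\big),\tag{1}$$

where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $Q\succeq0$ and $R\succ0$. The matrix $\Sigma_0=\mathbb E x_0x_0^\top$ is finite and positive definite. Each control must lie in a safe set $H(x_k)$.

**Assumption 2.1** (Safe Sets)**.** Each $H(x)$ is convex and has finite positive volume. In particular, it is bounded.

Write $A_K=A+BK$, and let $\mathcal S$ be the set of gains for which $\sqrt\gamma A_K$ is Schur stable. For $K\in\mathcal S$, let $J_\mu(K)$ be the cost of the control $u_k=Kx_k$. Define $P_K$ and $\Sigma_K$ by

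$$P_K=Q+K^\top RK+\gamma A_K^\top P_KA_K,\qquad \Sigma_K=\Sigma_0+\gamma A_K\Sigma_KA_K^\top,$$

and put $E_K=RK+\gamma B^\top P_KA_K$ and $W_K=R+\gamma B^\top P_KB\succeq R$. These matrices and $J_\mu(K)=\operatorname{Tr}(P_K\Sigma_0)$ are rational functions of $K$, smooth on $\mathcal S$.

### 2.2 Truncated Policies

Fix $\sigma>0$. Let $\sigma_k=\sigma$ if $\gamma<1$, and $\sigma_k=\sigma/(k+1)$ if $\gamma=1$. At step $k$ and state $x$, the policy with gain $K$ draws $u$ from $\mathcal N(c_{K,k}(x),\sigma_k^2I)$ conditioned on $H(x)$. Every action is therefore safe, and the set of reachable states does not depend on $K$.

**Assumption 2.2** (Policy Class)**.** The gains range over a set $\mathcal K\subseteq\mathcal S$ with nonempty interior $\mathcal K^\circ$. For every $K\in\mathcal K$, every $k$ and every reachable $x$, the mean action is $Kx$. The centers $c_{K,k}(x)$ are measurable in $x$ and $C^2$ in $K$. The derivative $D_Kc_{K,0}(x)$ is bounded over all reachable $x$, uniformly for $K$ in compact subsets of $\mathcal K$.

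This is part of [12, Assumptions 2.5 and 2.6], with the dependence on $k$ written out as in [12, Remark 7.4].

Let $J_\pi(K)$ be the cost of the truncated policy. Put $\eta_k=u_k-Kx_k$ and $\Delta=J_\pi-J_\mu$. The optimal values over $\mathcal K$ are $J_\pi^*$ and $J_\mu^*$. As in [12], $K_\mu^*$ and $K^*$ denote minimizers of $J_\mu$ over $\mathcal K$ and $\mathcal S$, respectively, and $\beta^*=\Delta(K_\mu^*)$.

## 3 Discounted and Undiscounted Safe LQR

Throughout this section, $\gamma\in(0,1]$ and Assumptions 2.1 and 2.2 hold. We first describe the objective and then turn to the algorithm.

### 3.1 Well-Posedness and Optimality Difference

**Theorem 3.1** (Exploration Bias)**.** *For every $K\in\mathcal K$,*

$$\Delta(K)=\sum_{k\ge0}\gamma^k\,\mathbb E\big[\eta_k^\top W_K\eta_k\big]\in[0,\infty).\tag{2}$$

*Consequently, $J_\mu^*\le J_\pi^*\le J_\mu^*+\beta^*$.*

*Proved in Section 6.2.* The next result justifies taking gradients.

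**Theorem 3.2** (Smoothness)**.** *The cost $J_\pi$ has a locally Lipschitz gradient on $\mathcal K^\circ$. Hence, for each compact subset of $\mathcal K^\circ$, there is a finite $l$ such that all $K,K'$ in that subset satisfy*

$$J_\pi(K')\le J_\pi(K)+\langle\nabla J_\pi(K),K'-K\rangle+\tfrac l2\|K'-K\|^2.\tag{3}$$

*Proved in Section 6.3.*

### 3.2 Convergence and Sample Complexity

Fix a compact set $\mathcal L\subset\mathcal K^\circ$. Let

$$\alpha(K)=\frac{\lambda_{\max}(\Sigma_{K^*})}{4\lambda_{\min}(R)\,\lambda_{\min}(\Sigma_K)^2},$$

and let $\alpha^H>0$ and $\beta^H$ be any numbers with

$$\alpha^H\ge\sup_{\mathcal L}\ \alpha\big(\|\nabla J_\pi\|+2\|\nabla\Delta\|\big),\qquad \beta^H\ge\sup_{\mathcal L}\big(\Delta+\alpha\|\nabla\Delta\|^2\big).\tag{4}$$

The suprema are finite by continuity.

**Theorem 3.3** (Weak Gradient Dominance)**.** *For every $K\in\mathcal L$,*

$$J_\pi(K)-J_\pi^*\le J_\pi(K)-J_\mu^*\le\alpha^H\|\nabla J_\pi(K)\|+\beta^H.\tag{5}$$

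*Proved in Section 6.2.* Now consider $T$ updates $K_{t+1}=K_t-\zeta\hat g_t$ in $\mathcal K$, with a fixed initial gain $K_0$, step size $\zeta>0$ and batch size $N$.

**Assumption 3.4** (Updates)**.** There are numbers $V,l>0$ such that the following hold almost surely for each $t<T$.

1. Given the past, $\hat g_t$ has mean $g_t=\nabla J_\pi(K_t)$ and mean squared error at most $V/N$.
2. The gain $K_t$ lies in $\mathcal L$, and (3) holds for $(K,K')=(K_t,K_{t+1})$.

Item 1 is [12, Assumption 3.5], and item 2 is discussed in Remark 3.6. Define

$$r=\sqrt{\frac{lV\zeta(\alpha^H)^2}{N}},\qquad \theta=\sqrt{\frac{\zeta^3lV}{(\alpha^H)^2N}},\qquad c_t=\max\{0,\,J_\pi(K_t)-J_\pi^*-\beta^H\}.$$

**Theorem 3.5** (Main Theorem)**.** *Under Assumption 3.4, if $\zeta\le\min\{1/l,\ (N(\alpha^H)^2/(lV))^{1/3}\}$, then*

$$\mathbb E J_\pi(K_T)-J_\mu^*\le\beta^H+\beta^*+\min\{c_0,\mathbb Ec_T\}\,(1-\theta/2)^T+r.\tag{6}$$

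*If moreover $\zeta=\epsilon^2N/(4lV(\alpha^H)^2)$ with $\epsilon>0$, then $\mathbb EJ_\pi(K_T)-J_\mu^*\le\epsilon+\beta^H+\beta^*$ as soon as*

$$NT\ge\frac{16(\alpha^H)^4\,lV}{\epsilon^3}\,\log\min\Big\{2,\frac{c_0}{\epsilon}\Big\}.\tag{7}$$

*Proved in Section 6.2.* The same proof removes $\beta^*$ from both conclusions if $J_\mu^*$ replaces $J_\pi^*$ in the definition of $c_t$.

*Remark* 3.6 (Comparison with [12]). Theorems 3.6 and 4.5 of [12] correspond to $\mathcal L=\mathcal L_0:=\{K\in\mathcal K:J_\pi(K)\le J_\pi(K_0)\}$.

- **Constants.** The closure of $\mathcal L_0$ is assumed there to lie in $\mathcal K^\circ$. Since $J_\pi(K)\ge\operatorname{Tr}(K^\top RK\Sigma_0)$, the set $\mathcal L_0$ is then compact. That paper normalizes $\|\nabla J_\pi\|\le1$ on $\mathcal L_0$. Its $\alpha$ equals ours for $\gamma<1$ and is four times ours for $\gamma=1$. Its constants therefore satisfy (4).
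- **Step size.** Its additional condition $\zeta\le(\alpha^H)^2/c_0$ is not needed.
- **The factor $c_T$.** The printed bounds contain the random variable $c_T$ where the imported theorem of [9] has $c_0$. Inequality (6) covers both deterministic readings, $c_0$ and $\mathbb Ec_T$. In the sample count, which determines $T$, we read $c_0$.
- **Item 2 of Assumption 3.4.** The statements in [12] ask only that the iterates lie in $\mathcal K$. The proofs, however, apply gradient dominance on $\mathcal L_0$ at every iterate and apply (3) across every update; see equations (110) and (111) there. They also treat $l=l^{mx}(T)$ as deterministic. Item 2 records exactly these uses.

## 4 An Example

The set on which the constants are computed must contain the iterates. Membership in $\mathcal K$ is not enough when the constants come from $\mathcal L_0$.

**Proposition 4.1.** *For each $\gamma\in(0,1]$, there are a scalar instance of Section 2 and an estimator satisfying item 1 of Assumption 3.4 with the following properties. The iterates remain in $\mathcal K$, inequality (3) holds throughout $\mathcal K$, and the step size is admissible. Yet the bound (6) with the constants of $\mathcal L_0$ fails for large $T$, whether its factor is $c_0$ or $\mathbb Ec_T$.*

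*Proved in Section 6.4.*

## 5 Conclusion

The convergence guarantee for Safe-PG-LQR follows from one cost identity and one linear recurrence, and discounting plays no role in the recurrence. The undiscounted problem needs extra work only to establish smoothness. As in [12], the guarantee presupposes an unbiased estimator and control over where the iterates go. We have not addressed how to secure either with finite rollouts.

## 6 Appendix

We record two identities, prove convergence, establish smoothness, and finally construct the example.

### 6.1 Common Calculations

**Noise identity.** Fix $K$, $k$ and $x$. Let $c$ be the center, $p$ the density of $u$, and $\eta=u-Kx$. Let $\nu$ be the outer unit normal of $H=H(x)$. The mean $Kx$ is interior to $H$, at some distance $d=d(x)>0$ from $\partial H$. By convexity, $\eta^\top\nu\ge d$ on $\partial H$. Since $\nabla p=-(u-c)p/\sigma_k^2$ and $\mathbb E\eta=0$, the divergence theorem gives

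$$m-\frac{\mathbb E|\eta|^2}{\sigma_k^2}=\int_H\operatorname{div}(p\eta)=\int_{\partial H}p\,\eta^\top\nu\ \ge\ d\int_{\partial H}p.\tag{8}$$

In particular, $\mathbb E|\eta_k|^2\le m\sigma_k^2$.

**Cost identity.** Let $K\in\mathcal S$, $u=Kx+w$ and $x'=Ax+Bu$. Expanding and using the equation for $P_K$,

$$x^\top Qx+u^\top Ru+\gamma\,x'^\top P_Kx'-x^\top P_Kx=2w^\top E_Kx+w^\top W_Kw.$$

Take any square-integrable controls $u_k=Kx_k+w_k$ for which $\gamma^k\mathbb E|x_k|^2\to0$. Multiplying by $\gamma^k$, taking expectations and telescoping shows that their cost (1) equals

$$J_\mu(K)+\sum_{k\ge0}\gamma^k\,\mathbb E\big[2w_k^\top E_Kx_k+w_k^\top W_Kw_k\big].\tag{9}$$

### 6.2 Gradient Dominance and Convergence

*Proof of Theorem 3.1.* Under the truncated policy,

$$x_k=A_K^kx_0+\sum_{j<k}A_K^{k-1-j}B\eta_j.\tag{10}$$

The powers of $\sqrt\gamma A_K$ decay geometrically, and $\gamma^{j/2}\|\eta_j\|_2\to0$ by (8). Hence $\gamma^k\mathbb E|x_k|^2\to0$, and (9) applies with $w_k=\eta_k$. The linear term vanishes because $\eta_k$ has mean zero given the past. This is (2), and the sum is finite since $\sum_k\gamma^k\sigma_k^2<\infty$. It follows that $J_\mu^*\le J_\pi^*\le J_\pi(K_\mu^*)=J_\mu^*+\beta^*$. □

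If (10) is inserted directly into (1), the cross terms vanish for the same reason. So our $\Delta$ is the quantity defined as $\alpha_1+\alpha_2$ in [12].

*Proof of Theorem 3.3.* Apply (9) to the control $u_k=(K+F)x_k$, where $K+F\in\mathcal S$:

$$J_\mu(K+F)-J_\mu(K)=\operatorname{Tr}\big[(2F^\top E_K+F^\top W_KF)\,\Sigma_{K+F}\big].$$

Letting $F\to0$ gives $\nabla J_\mu(K)=2E_K\Sigma_K$. Next take $K+F=K^*$ in (9), and use $2w^\top E_Kx+w^\top W_Kw\ge-|E_Kx|^2/\lambda_{\min}(R)$. This gives

$$J_\mu(K)-J_\mu(K^*)\le\frac{\operatorname{Tr}(E_K\Sigma_{K^*}E_K^\top)}{\lambda_{\min}(R)}\le\alpha(K)\|\nabla J_\mu(K)\|^2.$$

Since $J_\mu(K^*)\le J_\mu^*\le J_\pi^*$ and $J_\mu=J_\pi-\Delta$, we obtain on $\mathcal L$

$$J_\pi-J_\pi^*\le J_\pi-J_\mu^*\le\Delta+\alpha\big(\|\nabla J_\pi\|+\|\nabla\Delta\|\big)^2\le\beta^H+\alpha^H\|\nabla J_\pi\|.\qquad\square$$

*Proof of Theorem 3.5.* The step-size condition says that $l\zeta\le1$ and $\theta\le1$. Put

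$$\rho_t=\mathbb EJ_\pi(K_t)-J_\pi^*-\beta^H,\qquad h_t=\alpha^H\big(\mathbb E\|g_t\|^2\big)^{1/2}.$$

By (5), $\rho_t\le h_t$ for $t<T$. Taking expectations in (3) gives

$$\rho_t-\rho_{t+1}\ge\frac\zeta2\,\mathbb E\|g_t\|^2-\frac{l\zeta^2V}{2N}=\frac{\theta}{2r}\,(h_t^2-r^2).\tag{11}$$

Since $h_t^2-r^2\ge2r(h_t-r)\ge2r(\rho_t-r)$, we get the contraction

$$\rho_{t+1}-r\le(1-\theta)(\rho_t-r).\tag{12}$$

By Theorem 3.1, $\mathbb EJ_\pi(K_T)-J_\mu^*\le\beta^H+\beta^*+\rho_T$. Iterating (12) therefore already proves (6) with the factor $c_0$.

For the remaining claims we may assume $\rho_T>r$, as they are immediate otherwise. Then (12) forces $c_0=\rho_0\ge\dots\ge\rho_T>r$. By (11), the numbers $y_t=1-r/\rho_t\in(0,1)$ satisfy

$$y_t-y_{t+1}=\frac{r(\rho_t-\rho_{t+1})}{\rho_t\rho_{t+1}}\ge\frac\theta2\Big(1-\frac{r^2}{\rho_t^2}\Big)\ge\frac\theta2\,y_t.$$

Thus $y_T\le(1-\theta/2)^T$. Since $\rho_T=r+\rho_Ty_T$ and $\rho_T\le\min\{c_0,\mathbb Ec_T\}$, this proves (6).

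For the special step size, $r=\epsilon/2$, and (7) reads $\theta T/2\ge\log\min\{2,c_0/(2r)\}$. If $\theta T/2\ge\log2$, then $y_T\le1/2$, so $\rho_T\le2r$. If $\theta T/2\ge\log(c_0/(2r))$, then (12) gives $\rho_T-r\le4r^2(c_0-r)/c_0^2\le r$. In both cases $\rho_T\le\epsilon$. □

### 6.3 Smoothness

We write $\lesssim$ for an inequality up to a constant factor, and $\asymp$ when it holds in both directions. We use three classical facts.

- **Borell's inequality [1].** If $Y$ is a real affine function of a log-concave random vector, then $\|Y\|_4\lesssim\|Y\|_1$, with a universal constant.
- **Burkholder's inequality [2].** Martingale differences $s_j$ satisfy $\|\sum_js_j\|_4^2\lesssim\|\sum_js_j^2\|_2\le\sum_j\|s_j\|_4^2$, with a universal constant.
- **Second differences [3, Corollary 3.3.8].** A function that is semiconvex and semiconcave with linear modulus on an open ball has a Lipschitz gradient. This covers every bounded $f$ with $|f(K+F)+f(K-F)-2f(K)|\lesssim\|F\|^2$, because bounded midpoint-convex functions are convex.

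**Lemma 6.1** (One Truncated Gaussian)**.** *In the notation of (8), let $v$ be the covariance of $u$. With constants depending only on $m$:*

*(a) $\|\eta\|_4\lesssim\sigma_k$;*

*(b) for each unit vector $e$, the density of $e^\top u$ is $\lesssim1/\sigma_k+1/d$;*

*(c) $\lambda_{\min}(v)\asymp\min\{\sigma_k,d\}^2$;*

*(d) $\|v-\sigma_k^2I\|\lesssim\sigma_k^2\min\{1,\sigma_k/d\}$.*

*Proof.* Rescale so that $\sigma_k=1$, and let $\omega=\int_{\partial H}p$. Integrating $\nabla p$ over $H$ gives $c-Kx=\int_{\partial H}p\,\nu$. Hence $|c-Kx|\le\omega\le m/d$, by (8).

(a) Apply Borell's inequality to each coordinate of $\eta$, and use (8).

(b) The density of $e^\top u$ at $z$ is the flux of $pe$ through the face of $H\cap\{e^\top u\le z\}$ on which $e^\top u=z$. By the divergence theorem, this flux is at most $\mathbb E|u-c|+\omega\le\sqrt m+2m/d$.

(c) A variable with density at most $D$ has variance $\gtrsim D^{-2}$, so (b) gives the lower bound. For the upper bound, let $e$ point from $Kx$ to a nearest boundary point. Then $d-e^\top\eta$ is nonnegative with mean $d$. Borell's inequality gives $e^\top ve\lesssim d^2$, and (8) gives $e^\top ve\le m$.

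(d) For bounded $d$, use (8). For large $d$, the set $H$ contains the ball of radius $d/2$ about $c$. By Markov's inequality, the complement of this ball contributes $O(1/d)$ to the absolute central moments of $\mathcal N(c,I)$ of orders $0$, $1$ and $2$. Hence $v=I+O(1/d)$. □

*Proof of Theorem 3.2.* Let $M_k(K)=\mathbb E\eta_k\eta_k^\top$ and $M=\sum_k\gamma^kM_k$. By (2) and (8), $J_\pi=J_\mu+\operatorname{Tr}(W_KM)$ and $M$ is bounded. It therefore suffices to bound the second differences of $M$ on a closed ball $\mathcal B\subset\mathcal K^\circ$.

Dots denote derivatives at $K\in\mathcal B$ in a unit direction $F$. Implicit constants do not depend on $K$, $F$, $k$ or the state.

**Step 1: One action.** Fix a reachable state $x$. Let $p_k$ and $v_k$ be the density and covariance of the action at step $k$, and put $\xi_k=c_{K,k}(x)/\sigma_k^2$. Then

$$s_k:=\dot p_k/p_k=\dot\xi_k^\top\eta,\qquad \ddot p_k/p_k=s_k^2+\dot s_k,$$

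and $\dot s_k$ is affine in $u$. Differentiate the identities $\int p_k=1$ and $\int up_k=Kx$. The first derivative gives $v_k\dot\xi_k=Fx$. The second shows that $s_k^2+\dot s_k$ is orthogonal in $L^2(p_k)$ to all affine functions. So $-\dot s_k$ is an orthogonal projection of $s_k^2$, and $\|\dot s_k\|_2\le\|s_k\|_4^2$.

By Assumption 2.2, $\dot\xi_0=v_0^{-1}Fx$ is bounded. As $F$ varies, $Fx$ takes every value of length $|x|$. Lemma 6.1(c) then gives

$$|x|\lesssim\lambda_{\min}(v_0)\lesssim\min\{1,d(x)^2\}.\tag{13}$$

For general $k$, Lemma 6.1(c) and (13) give $|\dot\xi_k|\lesssim|x|(\sigma_k^{-2}+d^{-2})\lesssim|x|/\sigma_k^2+1$. Differentiating $v_k=\int\eta\eta^\top p_k$ gives

$$\dot v_k=\mathbb E[\eta\eta^\top s_k],\qquad \ddot v_k=\mathbb E[\eta\eta^\top(s_k^2+\dot s_k)]-2Fxx^\top F^\top.$$

Set $b_k=|x|/\sigma_k+\sigma_k$. By Lemma 6.1(a), conditionally on the state,

$$\|s_k\|_4\lesssim b_k,\qquad\|\dot s_k\|_2\lesssim b_k^2,\qquad\|\dot v_k\|\lesssim\sigma_k^2b_k,\qquad\|\ddot v_k\|\lesssim\sigma_k^2b_k^2.\tag{14}$$

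**Step 2: One trajectory.** Now evaluate these quantities at $x=x_k$. We have $\|b_k\|_4\lesssim1$. For $\gamma<1$, this holds because the states are bounded, by (13). For $\gamma=1$, the powers of $A_K$ decay geometrically, uniformly on $\mathcal B$, so (10) and Lemma 6.1(a) give $\|x_k\|_4\lesssim\sigma_k$.

Given $x_0$, the controls $u_0,\dots,u_{k-1}$ have density $L_k=\prod_{j<k}p_j$, and they determine the states without reference to $K$. Put

$$S_k=\dot L_k/L_k=\sum_{j<k}s_j,\qquad U_k=\ddot L_k/L_k=S_k^2+\sum_{j<k}\dot s_j.$$

The sequence $S_k$ is a martingale for the filtration $\mathcal F_k$ generated by $x_0,u_0,\dots,u_{k-1}$. For any stopping time $\tau\le\infty$, Burkholder's inequality and (14) give

$$\|S_{k\wedge\tau}\|_4^2+\|U_{k\wedge\tau}\|_2\lesssim\sum_{j<k}\|b_j\mathbf 1_{j<\tau}\|_4^2\lesssim k.\tag{15}$$

Write $M_k=\sigma_k^2I+\int(v_k-\sigma_k^2I)L_k$, integrating over the controls and the law of $x_0$. Let $q_k=\sigma_k/d(x_k)$. By (14), (15) and Lemma 6.1(d), the second derivative of the integrand has $L^1$ norm

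$$\mathbb E\big\|\ddot v_k+2S_k\dot v_k+U_k(v_k-\sigma_k^2I)\big\|\lesssim\sigma_k^2\Big(1+\sqrt k+\mathbb E\big[|U_k|\min\{1,q_k\}\big]\Big).\tag{16}$$

For $\gamma<1$, this is $O(k+1)$, which is summable against $\gamma^k$. For $\gamma=1$, (15) alone gives $O(1/k)$. To improve on it we show that $q_k$ is usually small.

**Step 3: The case $\gamma=1$.** If $B=0$, the states decay geometrically. Then $b_j\lesssim\sigma_j$, and (15) gives $\|U_k\|_2\lesssim1$.

If $B\ne0$, Lemma 6.1(b) shows that some coordinate of $x_{k+1}$ has density $\lesssim(1+q_k)/\sigma_k$ given $\mathcal F_k$. A variable $Y$ with density at most $D$ has $\mathbb E|Y|^{-1/2}\le5\sqrt D$, as one sees by splitting at $|Y|=1/D$. With (13), this gives

$$\mathbb E[q_{k+1}\mid\mathcal F_k]\lesssim\sigma_k\,\mathbb E\big[|x_{k+1}|^{-1/2}\mid\mathcal F_k\big]\lesssim\sqrt{\sigma_k(1+q_k)}.$$

Let $\tau=\inf\{k:q_k\le1\}$ and $z_k=\mathbb E[q_k\mathbf 1_{\tau<k}]$. Then $z_0=0$, and Jensen's inequality gives $z_{k+1}\lesssim\sqrt{\sigma_k(2+z_k)}$. So $z_k$ is bounded, and therefore $z_k\lesssim k^{-1/2}$.

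For $j<\tau$, (13) gives $|x_j|\lesssim\sigma_j^2$, so $b_j\lesssim\sigma_j$. Hence $\|U_{k\wedge\tau}\|_2\lesssim1$ by (15). Splitting according to whether $\tau<k$, and using the Cauchy–Schwarz inequality,

$$\mathbb E\big[|U_k|\min\{1,q_k\}\big]\le\|U_{k\wedge\tau}\|_2+\|U_k\|_2\sqrt{z_k}\lesssim1+k^{3/4}.$$

Thus (16) is $O((k+1)^{-5/4})$ for every $B$.

**Conclusion.** For every $\gamma$, the bounds on (16) are uniform on $\mathcal B$ and summable against $\gamma^k$. Taylor's formula and Fubini's theorem give $\|M(K+F)+M(K-F)-2M(K)\|\lesssim\|F\|^2$ for all $F$ with $K\pm F\in\mathcal B$. So $\nabla J_\pi$ exists and is locally Lipschitz. On a compact subset of $\mathcal K^\circ$, this gives (3) for nearby pairs. Boundedness of $J_\pi$ and $\nabla J_\pi$ gives it for the other pairs. □

### 6.4 Details of the Example

*Proof of Proposition 4.1.* Take $A=0$, $B=1/2$, $Q=R=1$, $x_0=1$ and a large $\sigma$. Implicit constants depend only on $\gamma$. Let $\mathcal I=[1-2/\sigma,\,1-1/\sigma]$. For $|x|\le\sigma$, set $H(x)=[-h(x),h(x)]$, where

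$$h(x)=\sigma\ \text{ if }2|x|\in\mathcal I,\qquad h(x)=\max\{|x|,1/2\}\ \text{ otherwise.}$$

For $|K|\le\bar K<1$, the point $Kx$ is at least $(1-\bar K)/2$ from the ends of $H(x)$. The truncated mean increases smoothly with the center, with positive derivative, and covers the interior of $H(x)$. So the centers exist. They and the truncated moments have bounded $K$-derivatives for each $k$, by compactness. These bounds are uniform in $k$, because truncation has an exponentially small effect as $\sigma_k\to0$. Thus the assumptions of Section 2, and their counterparts in [12], hold on $[-\bar K,\bar K]$. On $(-1,1)$, the quantities $J_\mu$, $\nabla J_\mu$, $W_K$ and $\alpha$ are $O(1)$, and $K_\mu^*=K^*=0$.

Let $\varphi(K)=\mathbb P(|u_0|\in\mathcal I)$. If $|u_0|\notin\mathcal I$, all later controls lie in $[-1/2,1/2]$, and the noise costs $\lesssim\sum_k\gamma^k\min\{1,\sigma_k^2\}\lesssim\sigma$. If $|u_0|\in\mathcal I$, then $u_1$ has variance $\asymp\sigma^2$ by Lemma 6.1(c). So (2) and (8) give

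$$\sigma^2\varphi(K)\lesssim J_\pi(K)\lesssim\sigma+\sigma^2\varphi(K).$$

We have $\varphi(0)\lesssim1/\sigma$, and $\varphi(K)\le\sigma(1-K)$ by Markov's inequality. At the gain whose initial center is $\sigma^3$, the density of $u_0$ is proportional to $e^{\sigma u-u^2/(2\sigma^2)}$ on $[-1,1]$, so $\varphi\gtrsim1$. Hence the even function $J_\pi$ attains its maximum over $(-1,1)$ at some points $\pm K^\dagger$ with $K^\dagger>0$. There $\nabla J_\pi=0$ and $J_\pi\gtrsim\sigma^2$, whereas $J_\pi(0)\lesssim\sigma$.

Choose $\bar K\in(K^\dagger,1)$ so that $J_\pi>J_\pi(0)$ on $[K^\dagger,\bar K]$. Let $\mathcal K=[-\bar K,\bar K]$, and let $K_0$ minimize $J_\pi$ over $\mathcal K$. Then $\mathcal L_0\subset(-K^\dagger,K^\dagger)$ consists of minimizers, where $\nabla\Delta=-\nabla J_\mu$. The constants of $\mathcal L_0$ therefore satisfy $\alpha^H\lesssim1$ and $\beta^H+\beta^*\lesssim\sigma$.

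Theorem 3.2, applied on a slightly larger interval, provides an $l$ that is valid throughout $\mathcal K$. Take $V=N=1$ and any admissible $\zeta$, so that $r\le\alpha^H$. Let the estimator be exact except at $K_0$. At $K_0$, it moves the gain to $K^\dagger$ or $-K^\dagger$ with small positive probabilities, and is zero otherwise. Choose the two probabilities so that its mean is zero and its variance is at most one.

The iterates are eventually absorbed at $\pm K^\dagger$. As $T\to\infty$, the left side of (6) tends to a limit $\gtrsim\sigma^2$, while the right side tends to a limit $\lesssim\sigma$. The bound therefore fails for large $\sigma$. □
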